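\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\FV}{\mathcal{FV}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cut}{\mathit{cut}}
\newcommand{\hgt}{\mathit{ht}}
\newcommand{\Lsp}{\Lambda_{\mathit{sp}}}
\newcommand{\Llin}{\Lambda_{\mathit{lin}}}
\newcommand{\Lbin}{\Lambda_{\mathit{bin}}}

\title{One or Nothing, Problem by Problem:\\
Classifying Anti-unification over the Simply-Typed Lambda Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

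\begin{document}
\maketitle

\begin{abstract}
Cerna and Buran proved that anti-unification over the simply-typed
$\lambda$-calculus is \emph{nullary} by exhibiting one problem with no minimal
complete set of generalizations. They left open the \emph{linear} variant, in
which no free variable is repeated. For signatures with a constant of each base
type, we determine the type of every problem between two closed terms, in both
the unrestricted and the linear variant. In the unrestricted variant, each
problem is unitary or nullary, and even $f(a,a)\triangleq f(a,b)$ is nullary.
The linear variant is nullary too: it has unitary, finitary, and nullary
problems, but no infinitary ones. Both classifications take polynomial time on
inputs in normal form. For \emph{superpattern} generalizations, we characterize
the nullary problems whose inputs are one-sorted first-order terms under a
$\lambda$-prefix.
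\end{abstract}

\section{Introduction}

\emph{Anti-unification} (AU), which goes back to Plotkin and
Reynolds~\cite{Plotkin,Reynolds}, asks for the most specific terms of which two
given terms are instances. For example, the first-order answer for $f(a,a)$ and
$f(a,b)$ is $f(a,X)$. Over typed $\lambda$-terms, AU is used for proof
generalization~\cite{Pfenning} and term indexing~\cite{Pientka}. The
survey~\cite{Survey} describes further applications.

Positive results in the higher-order setting restrict the generalizations. A
least general generalization exists among patterns~\cite{Pfenning,BKLV} and in
several top-maximal shallow variants~\cite{Generic}. In a categorical framework
for second-order terms, Hasker and Reddy~\cite{HaskerReddy} obtain computable
complete sets of so-called relevant generalizations.

The closest work to ours is that of Cerna and Buran~\cite{CB}. Their main
theorem says that AU is nullary, both for arbitrary generalizations and for
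superpatterns. It rests on the single problem
$\lambda x,y.f(x)\triangleq\lambda x,y.f(y)$, and so does not tell us which
problems are nullary or what types the others have. In their conclusion they
suggest that linear generalizations might admit minimal complete sets.
Linearity does have this effect elsewhere: AU modulo two unit equations is
nullary, while its linear variant is finitary~\cite{Unital}.

In this paper we classify individual problems between two closed terms,
assuming that each base type has a constant.
\begin{itemize}
\item With arbitrary generalizations, a problem is unitary if it meets a simple
syntactic condition and nullary otherwise (Theorem~\ref{thm:main}). The
condition is restrictive. It fails for the first-order example above, so
nullarity does not depend on binders in the input. The same classification
holds if only second-order variables are allowed.
\item With superpatterns, and for inputs that are one-sorted first-order terms
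under a $\lambda$-prefix, we give a decidable characterization of the nullary
problems (Theorem~\ref{thm:sp}). This class contains the problem of~\cite{CB}.
\item With linear generalizations, a problem is either nullary or has an
explicit finite minimal complete set, again according to a syntactic condition
(Theorem~\ref{thm:lin}). The problem of~\cite{CB} remains nullary, which
answers their question negatively. Finite sets always exist if generalizations
are both linear and second-order (Proposition~\ref{prop:second}).
\end{itemize}
We borrow two ideas from~\cite{CB}. The first, behind their pseudo-patterns, is
to postpone the choice between two substitutions using a binary variable and
then to nest that variable. The second, behind their tight generalizations, is
to eliminate dispensable variables first. Nesting a variable destroys
linearity, so the linear case needs a different construction. Our proofs do not
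depend on the results of~\cite{CB}.

\section{Preliminaries}

Types are built by $\to$ from base types $\alpha,\beta,\ldots$. Terms are built
from the constants $a,b,c,f,\ldots$ of a signature $\Sigma$, bound variables
$x,y,z,\ldots$, and free variables $X,Y,Z,\ldots$. The set of free variables of
$u$ is $\FV(u)$. Equality is $\alpha\beta\eta$-equality, and terms are kept in
$\eta$-long $\beta$-normal form. Thus every term is
$\lambda\bar x.h(u_1,\ldots,u_k)$, where the \emph{body} $h(u_1,\ldots,u_k)$ has
base type and the \emph{head} $h$ is a constant or a variable.

The \emph{positions} of this term are $\epsilon$ and the strings $j.p$ with $p$
a position of $u_j$. Abstractions do not get positions of their own. We write
$u|_p$ for the body at $p$, so $u|_p$ always has base type, called the
\emph{type of $p$}. For the terms $s,t,g$ we shorten this to $s_p,t_p,g_p$. Two
positions are \emph{parallel} if neither is a prefix of the other. The size
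$|u|$ is the number of positions, and the height $\hgt(u)$ is the greatest
length of a position. A position is \emph{flexible} if its head is a free
variable and \emph{rigid} otherwise.

A bound variable is \emph{exposed} in a subterm if it occurs there and its
binder lies outside. A term is \emph{closed} if it has neither free nor exposed
variables. The set of terms with no exposed variables is $\Lambda$.
Substitutions map free variables to terms of $\Lambda$ of the same type, and
they avoid capture. We use two elementary facts throughout.
\begin{itemize}
\item[(F1)] A substitution $\sigma$ creates no exposed variables. If no head
strictly above $p$ in $u$ is in the domain of $\sigma$, then these heads are
unchanged in $u\sigma$, and $(u\sigma)|_p=(u|_p)\sigma$.
\item[(F2)] If $M=\lambda\bar z.T$ and all $z_j$ have base type, then the normal
form of $M(\bar r)$ is $T$ with each $z_j$ replaced by $r_j$. No other symbol of
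$T$ is lost.
\end{itemize}
In (F2), we say that $M$ \emph{uses} its $j$th argument if $z_j$ occurs in $T$.
A term of type $\beta\to\beta\to\beta$ is a \emph{projection} if it is
$\pi_1=\lambda x,y.x$ or $\pi_2=\lambda x,y.y$. It is \emph{vacuous} if it uses
neither argument, and \emph{proper} if it is neither a projection nor vacuous.

We write $g\le g'$ if $g\sigma=g'$ for some $\sigma$, and $g<g'$ if in addition
$g'\not\le g$. Terms are \emph{equivalent} if each is an instance of the other.
A \emph{problem} $s\triangleq t$ is a pair of closed terms of the same type. A
\emph{generalization} of it is a term $g\in\Lambda$ with $g\sigma_1=s$ and
$g\sigma_2=t$ for some substitutions $\sigma_1,\sigma_2$, its \emph{witnesses}.
For $\cL\subseteq\Lambda$, let $\cG_\cL(s,t)$ be the set of generalizations in
$\cL$. As in~\cite{CB}, $\cL$ restricts the generalizations and not the
substitutions. We consider $\Lambda$ and the following classes.
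\begin{itemize}
\item $\Lbin$: each free variable has type $\beta$ or $\beta\to\beta\to\beta$
for some base type $\beta$.
\item $\Lsp$, the \emph{superpatterns} of~\cite{CB}: up to $\eta$, each argument
of a free variable is a bound variable or has a free variable as its head, and
the bound-variable arguments of one occurrence are distinct. In particular, no
constant occurs below a free variable.
\item $\Llin$, the \emph{linear} terms: no free variable occurs twice.
\end{itemize}

A subset of $\cG_\cL(s,t)$ is \emph{complete} if it contains an instance of
every member of $\cG_\cL(s,t)$. It is a \emph{minimal complete set of
generalizations} (mcsg) if, moreover, its members are pairwise incomparable.
All mcsgs of a problem have the same cardinality. Over $\cL$, the problem is
\emph{unitary}, \emph{finitary}, or \emph{infinitary} if this cardinality is
one, finite and greater than one, or infinite, respectively. It is
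\emph{nullary} if there is no mcsg. AU over $\cL$ is called nullary if some
problem is. Every finite complete set contains an mcsg. To prove nullarity we
use the following.

\begin{observation}\label{obs:null}
Let $g_0\in\cG_\cL(s,t)$. Suppose that for every $g\in\cG_\cL(s,t)$ with
$g_0\le g$ there is $g'\in\cG_\cL(s,t)$ with $g<g'$. Then $s\triangleq t$ is
nullary over $\cL$.
\end{observation}
\begin{proof}
A complete set contains some $g\ge g_0$, and therefore also some
$g''\ge g'>g$. Hence it is not minimal.
\end{proof}

\section{Results}

From now on, $\Sigma$ contains a constant of each base type. (In~\cite{CB} it
contains a constant of each type.) Every type then has a closed term, so we
always choose witnesses that map all free variables of the generalization to
closed terms. We fix a problem $s\triangleq t$ and first describe the part that
the two terms share.

\begin{definition}
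A position $p$ of both $s$ and $t$ is \emph{common} if their heads agree at
every proper prefix of $p$. Here corresponding binders are given the same
names. A common position $p$ has the same type in both terms. It is
\begin{itemize}
\item \emph{critical} if $s_p\ne t_p$,
\item a \emph{clash} if the heads of $s_p$ and $t_p$ differ,
\item \emph{open} if it is critical and at least one of $s_p,t_p$ is not closed.
\end{itemize}
A \emph{cut} is a set $P$ of pairwise parallel common positions that contains a
prefix of every clash. We write $s[r_p]_{p\in P}$ for the result of replacing
the body $s_p$ by $r_p$ for each $p\in P$.
\end{definition}

The terms $s$ and $t$ agree outside any cut. A set of pairwise parallel common
positions can be extended to a cut by adding the clashes parallel to all of
them. By (F1), the outermost flexible positions of a generalization $g$ form a
cut, denoted $\cut(g)$, and $g=s[g_p]_{p\in\cut(g)}$.

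\begin{example}
In $f(a,a)\triangleq f(a,b)$ the common positions are $\epsilon,1,2$. Positions
$\epsilon$ and $2$ are critical, $2$ is the only clash, and no position is
open. The cuts are $\{\epsilon\}$, $\{2\}$, and $\{1,2\}$. In
$\lambda x,y.f(x)\triangleq\lambda x,y.f(y)$, both $\epsilon$ and $1$ are open.
\end{example}

The next construction applies the pseudo-pattern idea of~\cite{CB} to all
variables at once.

\begin{definition}
For each base type $\beta$ take a fresh variable
$Y_\beta:\beta\to\beta\to\beta$, and put
\[
B^\beta_1(u,v)=Y_\beta(u,v),\qquad
B^\beta_{n+1}(u,v)=Y_\beta\bigl(B^\beta_n(u,v),B^\beta_n(u,v)\bigr).
\]
Given substitutions $\rho_1,\rho_2$, let $E_n(g,\rho_1,\rho_2)$ be the instance
of $g$ obtained by substituting
\[
X\mapsto\lambda\bar z.B^\beta_n\bigl((X\rho_1)(\bar z),(X\rho_2)(\bar z)\bigr)
\]
for each $X\in\FV(g)$, where $\beta$ is the result type of $X$.
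\end{definition}

\begin{lemma}\label{lem:tower}
Let $e=E_n(g,\rho_1,\rho_2)$, and let $\tau$ be any substitution.
\begin{enumerate}
\item Substituting $\pi_i$ for every $Y_\beta$ turns $e$ into $g\rho_i$.
\item If $p$ is an outermost flexible position of $g$ of type $\beta$, then
$e|_p$ has the form $B^\beta_n(u,v)$.
\item If $Y_\beta\tau$ is proper, then $\hgt(B^\beta_n(u,v)\tau)\ge n$. If
$Y_\beta\tau=\lambda x,y.T$ is vacuous, then $B^\beta_n(u,v)\tau=T$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two claims follow from the definition. A proper term contains one of
its arguments at depth at least one, so by (F2) each of the $n$ levels
increases the height. The vacuous case is immediate.
\end{proof}

\subsection{Classification over Simply-typed Lambda Terms}

\begin{definition}
The problem $s\triangleq t$ is \emph{uniform} if both conditions hold:
\begin{itemize}
\item[(U1)] No position is open.
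\item[(U2)] If $p$ is critical and $q$ is a common position that is parallel to
$p$ and has the same type, then $s_q=s_p$ and $t_q=t_p$.
\end{itemize}
\end{definition}

For uniform problems, the construction of Plotkin and Reynolds cannot be
improved by higher-order variables.

\begin{lemma}\label{lem:uniform}
Let $s\triangleq t$ be uniform. Obtain $G$ from $s$ by replacing the body at
each clash $p$ by a base-type variable $X_{(s_p,t_p)}$, indexed by the pair
$(s_p,t_p)$. Then $G$ is a generalization, and $g\le G$ for every
generalization $g$.
\end{lemma}
\begin{proof}
By (U1) the indexing pairs consist of closed terms, so $G$ is a generalization.
For critical $p$, the term $G|_p$ has no exposed variables and depends only on
$(s_p,t_p)$.

Let $g$ have witnesses $\sigma_1,\sigma_2$. Let $\mathcal X$ be the set of heads
of $g$ at the critical positions of $\cut(g)$. If $Z$ is the head at such a
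position $p$, put $Z\kappa=\lambda\bar z.G|_p$. This is well defined by (U2),
since two positions of $\cut(g)$ with the same head have the same type. Let
$\rho$ be the restriction of $\sigma_1$ to $\FV(g)\setminus\mathcal X$. We show
that $g\rho\kappa=G$. At critical $p\in\cut(g)$ we have $g_p\rho\kappa=G|_p$ by
construction.

Let $q\in\cut(g)$ be non-critical. All free variables of $g_q\rho$ belong to
$\mathcal X$. Suppose there is one, and take an outermost occurrence, at
position $q'$. Its type is that of some critical $p\in\cut(g)$. Since
$(g_q\rho)\sigma_1=s_q$, (F1) shows that $q.q'$ is a position of $s$ of this
type. It is parallel to $p$, and it is common and non-critical because
$s_q=t_q$. This contradicts (U2). So $g_q\rho$ has no free variables, and
$g_q\rho\kappa=g_q\rho=s_q=G|_q$.
\end{proof}

For the converse, we first identify generalizations that can be made strictly
more specific.

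\begin{lemma}\label{lem:grow}
Let $g$ be a generalization and let $p\in\cut(g)$ have type $\alpha$. Suppose
that $g_p$ has an exposed variable, or that $g_q\ne g_p$ for some $q\in\cut(g)$
of type $\alpha$. Then $g<g'$ for some generalization $g'\in\Lbin$.
\end{lemma}
\begin{proof}
Take witnesses $\sigma_1,\sigma_2$ and $n>\hgt(g)$, and let
$g'=E_n(g,\sigma_1,\sigma_2)$. This instance of $g$ is a generalization by
Lemma~\ref{lem:tower}(1), and its free variables are among the $Y_\beta$.
Suppose $g'\tau=g$. By Lemma~\ref{lem:tower}(2,3), $Y_\alpha\tau$ is not proper.

If $Y_\alpha\tau=\lambda x,y.T$ is vacuous, then $g_q=T$ for all $q\in\cut(g)$
of type $\alpha$, and $T$ has no exposed variables. This contradicts the
hypothesis.

If $Y_\alpha\tau=\pi_i$, then $g_p=r\tau$ for
$r=(g'|_p)\{Y_\alpha\mapsto\pi_i\}$. The term $r$ has type $\alpha$, but none of
its free variables has result type $\alpha$. Hence its head is a constant or a
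bound variable, and so is the head of $g_p$. This contradicts $p\in\cut(g)$.
\end{proof}

\begin{lemma}\label{lem:seed}
If $s\triangleq t$ is not uniform, it has a generalization $g_0\in\Lbin$ such
that every generalization $g\ge g_0$ satisfies the hypothesis of
Lemma~\ref{lem:grow}.
\end{lemma}
\begin{proof}
If (U1) fails, choose an open position $p$ (Case~1). Otherwise choose $p,q$
violating (U2) (Case~2). Extend $\{p\}$, respectively $\{p,q\}$, to a cut $P$,
and let
\[
g_0=s[Z_r(s_r,t_r)]_{r\in P}.
\]
The variables $Z_r$ are distinct, except that $Z_q=Z_p$ in Case~2. The two
projections show that $g_0$ is a generalization.

Let $g=g_0\theta$ have witnesses $\sigma_1,\sigma_2$, and put $M=Z_p\theta$. We
claim that the head of $M$ is a free variable. The term $M$ is not a
projection, since $g_p=M(s_p,t_p)$ has two different instances. Suppose its head
is a constant. Then the closed terms $M_i=M\sigma_i$ have constant heads, and
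\[
M_1(s_p,t_p)=s_p,\qquad M_2(s_p,t_p)=t_p.
\]
By symmetry assume $|t_p|\le|s_p|$. Each $M_i(s_p,t_p)$ is strictly larger than
every argument that $M_i$ uses. Thus $M_2$ uses neither argument, and $M_1$ does
not use its first. It follows that $t_p$ is closed, and then that $s_p$ is
closed. This is impossible in Case~1. In Case~2 we get
$t_q=M_2(s_q,t_q)=t_p$ and then $s_q=M_1(s_q,t_q)=s_p$, which is also
impossible. This proves the claim.

Hence $p\in\cut(g)$, and in Case~2 also $q\in\cut(g)$. In Case~1, $g_p$ has an
exposed variable by (F1). In Case~2, $g_p\ne g_q$, as otherwise the witnesses
would give $s_p=s_q$ and $t_p=t_q$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Lbin\subseteq\cL\subseteq\Lambda$. Over $\cL$, every uniform problem is
unitary and every other problem is nullary. For inputs in normal form, the type
can be decided in polynomial time.
\end{theorem}
\begin{proof}
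Uniform problems are unitary by Lemma~\ref{lem:uniform}, since $G\in\Lbin$. The
others are nullary by Lemmas~\ref{lem:grow} and~\ref{lem:seed} and
Observation~\ref{obs:null}. Testing uniformity takes quadratically many
comparisons of subterms and linearly many closedness tests.
\end{proof}

The theorem covers $\Lambda$ and, for each $k\ge2$, the terms whose free
variables have order at most $k$. Few first-order problems are unitary.

\begin{corollary}
Let $s\ne t$ be closed first-order terms over a single base type, with the same
head. Over $\Lambda$, the problem $s\triangleq t$ is unitary if
\[
s=h_1(\cdots h_k(f(u,\ldots,u))\cdots),\qquad
t=h_1(\cdots h_k(f(v,\ldots,v))\cdots)
\]
for some $k\ge0$, unary constants $h_j$, and terms $u,v$ with different heads.
Otherwise it is nullary.
\end{corollary}
\begin{proof}
Problems of this form are uniform. Conversely, assume uniformity and take a
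clash $p$, with pair $(u,v)$. Then $p\ne\epsilon$, and by (U2) all siblings of
$p$ carry the pair $(u,v)$. Suppose a proper prefix $p'$ of $p$ has a sibling
$q$. Applying (U2) to $p,q$ and then to $q,p'$ shows that $p'$ carries $(u,v)$
as well. This is impossible, because the heads agree at $p'$.
\end{proof}

\begin{example}
The problem $f(a,a)\triangleq f(b,b)$ is unitary, with solution $f(X,X)$. The
problem $f(a,a)\triangleq f(a,b)$ is nullary, and Lemma~\ref{lem:seed} gives
$g_0=f(Z(a,a),Z(a,b))$. The problem $\lambda x.x\triangleq\lambda x.a$ and the
problem of~\cite{CB} are nullary because they violate (U1).
\end{example}

\subsection{Classification over the Superpattern Fragment}

The term $g_0$ above need not be a superpattern, and the classification over
$\Lsp$ is different. In this subsection the problem is \emph{algebraic}:
$s=\lambda\bar x.s'$ and $t=\lambda\bar x.t'$, where all $x_j$ have one base
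type $\alpha$, and $s',t'$ are built from $\bar x$ and constants of types
$\alpha^k\to\alpha$ with $k\ge0$. Here $\alpha^k\to\alpha$ is the type with $k$
arguments of type $\alpha$. We write $Y$ and $B_n$ for $Y_\alpha$ and
$B_n^\alpha$.

Call $s[r_p]_{p\in P}$ \emph{flat} if each $r_p$ is built from $\bar x$ and free
variables of types $\alpha^k\to\alpha$. Every flat term is equivalent to a
superpattern. To see this, take a fresh $I:\alpha\to\alpha$ and substitute
$\lambda\bar z.X(I(z_1),\ldots,I(z_k))$ for each free variable $X$. The result
is a superpattern, and $I\mapsto\lambda z.z$ recovers the original term. We may
therefore use flat terms in place of superpatterns.

\begin{definition}
Obtain $\hat u$ from $u$ by replacing each constant $c$ of a type
$\alpha^k\to\alpha$ by a fresh free variable $F_c$ of the same type, and each
other constant, with result type $\beta$, by $\lambda\bar z.D_\beta$ for a fresh
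variable $D_\beta:\beta$. For a substitution $\sigma$, let
$X\hat\sigma=\widehat{X\sigma}$. A cut $P$ is \emph{oriented} if there is a
substitution $\theta$ such that
\[
\hat s_p\theta=t_p\ \text{ for all }p\in P,\qquad\text{or}\qquad
\hat t_p\theta=s_p\ \text{ for all }p\in P.
\]
\end{definition}

In other words, a tree homomorphism maps one side of the cut to the other. If
$g$ is a superpattern with witnesses $\sigma_1,\sigma_2$ and $p\in\cut(g)$, then
$g_p$ contains no constants. Replacing constants commutes with normalization, so
\begin{equation}\label{eq:hat}
g_p\hat\sigma_1=\hat s_p,\qquad g_p\hat\sigma_2=\hat t_p.
\end{equation}

\begin{lemma}\label{lem:proper}
Let $P$ be a cut that is not oriented, and let $e=s[B_n(u_p,v_p)]_{p\in P}$.
Suppose that $(e|_p)\{Y\mapsto\pi_1\}=\hat s_p$ and
$(e|_p)\{Y\mapsto\pi_2\}=\hat t_p$ for all $p\in P$. Then $e$ is a
generalization, and $Y\tau$ is proper whenever $e\tau$ is a generalization.
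\end{lemma}
\begin{proof}
For the first claim, substitute $\pi_i$ for $Y$ and $c$ for each $F_c$. Now let
$e\tau$ have witnesses $\sigma_1,\sigma_2$. If $Y\tau=\pi_1$, then
$\hat s_p\tau\sigma_2=t_p$ for all $p\in P$, so $P$ is oriented. The case
$Y\tau=\pi_2$ is symmetric.

Suppose $Y\tau$ is vacuous. The cut $P$ is nonempty, since an empty cut is
oriented. By Lemma~\ref{lem:tower}(3), the terms $(e\tau)|_p$ for $p\in P$ are
equal and have no exposed variables. Hence all $s_p$ equal one closed term $u$,
and all $t_p$ equal one closed term $v$. The head of $u$ is a constant $c$, and
$\{F_c\mapsto\lambda\bar z.v\}$ shows that $P$ is oriented.
\end{proof}

\begin{theorem}\label{thm:sp}
Over $\Lsp$, an algebraic problem has a finite mcsg if all its cuts are
oriented, and it is nullary otherwise. This condition is decidable.
\end{theorem}
\begin{proof}
Suppose all cuts are oriented. For each cut $P$, at least one of the flat terms
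$s[\hat s_p]_{p\in P}$ and $s[\hat t_p]_{p\in P}$ is then a generalization.
By~\eqref{eq:hat}, both are instances of every superpattern generalization $g$
with $\cut(g)=P$. Choosing one generalization for each cut gives a finite
complete set.

Now let $P$ be a cut that is not oriented. Take $m>\hgt(s)+1$ and the flat
generalization
\[
g_0=s[B_m(\hat s_p,\hat t_p)]_{p\in P}.
\]
Let $g=g_0\theta$ be a superpattern generalization. By Lemma~\ref{lem:proper},
$Y\theta$ is proper. If its head were a constant, its $m$ nested copies would
put a constant at depth at least $m-1$ in $g$. In a superpattern all positions
above a constant are rigid, so this position would also occur in $s$, contrary
to the choice of $m$. Thus the head of $Y\theta$ is a free variable, and
$\cut(g)=P$.

Rename the variables of $g$ apart from all $Y_\beta,F_c,D_\beta$. Take witnesses
$\sigma_1,\sigma_2$ and $n>\hgt(g)$, and let
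$g'=E_n(g,\hat\sigma_1,\hat\sigma_2)$. For $p\in P$, the term $g'|_p$ has type
$\alpha$, contains no constants, and has its free variables among the
$Y_\beta,F_c,D_\beta$. Those with result type $\alpha$ take only arguments of
type $\alpha$. Descending from the root, we find that $g'|_p$ is built from
$\bar x$, $Y$, $D_\alpha$, and the $F_c$. So $g'$ is flat.

By Lemma~\ref{lem:tower}(1,2) and~\eqref{eq:hat}, Lemma~\ref{lem:proper} applies
to $g'$. Hence $g'$ is a generalization. If $g'\tau=g$, then $Y\tau$ is proper,
and Lemma~\ref{lem:tower}(3) gives $\hgt(g)\ge n$, a contradiction. Thus
$g<g'$, and Observation~\ref{obs:null} gives nullarity.

Finally, there are finitely many cuts, and each gives two second-order matching
problems. Second-order matching is decidable~\cite{HuetLang}.
\end{proof}

\begin{example}
In $\lambda x,y.f(x)\triangleq\lambda x,y.f(y)$ the cut $\{1\}$ is not oriented,
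which recovers the superpattern result of~\cite{CB}. Binders are again
unnecessary. In $f(a,a,b)\triangleq f(a,b,b)$ the cut $\{1,2,3\}$ is not
oriented, because $(F_a,F_a,F_b)$ does not match $(a,b,b)$ and $(F_a,F_b,F_b)$
does not match $(a,a,b)$. In contrast, all three cuts of
$f(a,a)\triangleq f(a,b)$ are oriented. That problem is nullary over $\Lambda$
but not over $\Lsp$.
\end{example}

\subsection{Classification over the Linear Fragment}

We return to arbitrary problems. The main step is to understand the linear
generalizations of the two projections.

\begin{definition}
A \emph{switch} is a linear term of $\Lambda$, of some type
$\beta\to\beta\to\beta$, that has both $\pi_1$ and $\pi_2$ as instances. Fix a
constant $c:\beta$. For a bound variable $w:\beta\to\beta\to\beta$, put
\[
L_0=x,\quad L_{j+1}=w(L_j,c),\qquad R_0=y,\quad R_{j+1}=w(c,R_j).
\]
For $n\ge1$ define
\[
\Gamma_n=\lambda x,y.\,W\bigl(\lambda w.V(L_n,R_n)\bigr),
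\]
where $V:\beta\to\beta\to\beta$ and
$W:((\beta\to\beta\to\beta)\to\beta)\to\beta$ are free variables.
\end{definition}

The repeated variable $w$ is bound, so $\Gamma_n$ is linear. An instance could
remove the nesting by calling the argument of $W$ twice, once with each
projection. The variable $V$ prevents this, because two calls would duplicate a
free variable.

\begin{lemma}\label{lem:gadget}
The term $\Gamma_n$ is a switch, and every switch $M\ge\Gamma_n$ has
$\hgt(M)\ge n$.
\end{lemma}
\begin{proof}
The substitution $\{W\mapsto\lambda k.k(\pi_i),\,V\mapsto\pi_i\}$ turns
$\Gamma_n$ into $\pi_i$.

Let $M=\Gamma_n\tau$ be a switch, with $W\tau=\lambda k.T$ and $V\tau=U$. For a
term $r$, let $r^*$ be the normal form obtained by replacing $k$ with
$\lambda w.U(L_n,R_n)$. The body of $M$ is $T^*$. The operation $*$ commutes
with abstractions and with all heads other than $k$, and
\begin{equation}\label{eq:star}
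(k(S))^*=U\bigl(L_n[S^*],R_n[S^*]\bigr),
\end{equation}
where $[S^*]$ means that $w$ is replaced by $S^*$.

Both $x$ and $y$ occur in $T^*$, because $M$ is a switch. Neither occurs in $T$
or $U$. Hence $k$ occurs in $T$, and $U$ uses both arguments. The head of $U$ is
therefore a constant or a free variable. Suppose it is a constant. For any
$\sigma$, the body of $M\sigma$ arises in the same way from $T\sigma$ and
$U\sigma$. Its head is that constant if $T\sigma$ has head $k$, and otherwise it
is the head of $T\sigma$. In neither case is it $x$, so $M\sigma\ne\pi_1$, a
contradiction. Thus the head of $U$ is a free variable $H$.

By (F2), the right-hand side of~\eqref{eq:star} has $H$ at its head, and below
the head it contains a copy of every occurrence of $H$ in $S^*$. By induction on
$r$, the variable $H$ occurs in $r^*$ at least as often as $k$ occurs in $r$.
Since $M$ is linear, $k$ occurs exactly once in $T$, say as $k(S)$, and $S^*=S$.

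Now $x$ occurs in $T^*$ only inside $L_n[S]$, so $S$ uses its first argument.
Likewise $y$ occurs only inside $R_n[S]$, so $S$ uses its second. As $S$ uses
both, its first argument occurs at depth at least one. Hence the subterm
$L_n[S]$ of $M$ has height at least $n$.
\end{proof}

\begin{lemma}\label{lem:switch}
For every switch $Q$ there is a switch $Q'$ with $Q<Q'$.
\end{lemma}
\begin{proof}
It suffices to prove this for some switch that is an instance of $Q$. So we may
assume that no switch $\ge Q$ has fewer free variables than $Q$. Let
$Q\sigma_i=\pi_i$ for $i=1,2$. Since $\pi_1\ne\pi_2$, the term $Q$ has a free
variable. Choose an occurrence $Z(\bar r)$ whose arguments contain no free
variables, and let $\beta$ be its type. For a fresh $Y:\beta\to\beta\to\beta$,
put
\[
Q_Y=Q\bigl\{Z\mapsto\lambda\bar z.
Y\bigl((Z\sigma_1)(\bar z),(Z\sigma_2)(\bar z)\bigr)\bigr\}.
\]
This replaces $Z(\bar r)$ by a term $Y(A_1,A_2)$ in which $A_1,A_2$ have no free
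variables. Thus $Q_Y$ is a switch. For closed $K$, the term $Q_Y\{Y\mapsto K\}$
is a linear instance of $Q$ with fewer free variables. Therefore
\begin{equation}\label{eq:min}
\text{for no closed $K$ does $Q_Y\{Y\mapsto K\}$ have both $\pi_1$ and $\pi_2$
as instances.}
\end{equation}

Take $n>\hgt(Q)$ and let $Q'=Q_Y\{Y\mapsto\Gamma_n\}$, with $V,W$ fresh. Then
$Q'$ is a switch and $Q\le Q'$. Suppose $Q'\tau=Q$. We may assume that $Y$
occurs in neither the domain nor the range of $\tau$. Put $M=\Gamma_n\tau$ and
$N=Q_Y\tau$, so that $N\{Y\mapsto M\}=Q$. Extend each $\sigma_i$ so that it maps
all free variables of $M$ and $N$ other than $Y$ to closed terms and leaves $Y$
unchanged. With $M_i=M\sigma_i$ and $N_i=N\sigma_i$, we have
\[
N_i\{Y\mapsto M_i\}=\pi_i\qquad(i=1,2).
\]
Moreover, for every closed $K$, the term $N_i\{Y\mapsto K\}$ is an instance of
$Q_Y\{Y\mapsto K\}$. We now apply~\eqref{eq:min} three times.
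\begin{itemize}
\item The variable $Y$ occurs in $N$. Otherwise any closed $K$
contradicts~\eqref{eq:min}.
\item We have $M_1\ne M_2$. Otherwise $K=M_1$ contradicts~\eqref{eq:min}.
\item Neither $M_i$ has a constant as its head. Suppose $M_1$ does. As
$N_1\{Y\mapsto M_1\}=\pi_1$, the head of $N_1$ cannot be $Y$. That head is then
unchanged by the substitution, so $N_1=\pi_1$. Now $K=M_2$
contradicts~\eqref{eq:min}. The case of $M_2$ is symmetric.
\end{itemize}
The $M_i$ are closed, so $\{M_1,M_2\}=\{\pi_1,\pi_2\}$. An outermost occurrence
of $Y$ in $N$ gives a subterm $M(u,v)$ of $Q$. By (F2), $M$ is linear and
$\hgt(M)\le\hgt(Q)<n$. So $M$ is a switch that contradicts
Lemma~\ref{lem:gadget}.
\end{proof}

Next we determine when a problem forces a switch to appear.

\begin{definition}
Let $u,v$ have the same base type and no free variables. We say that $u$ is
\emph{built from} $v$ if $u=K(v)$ for a closed term $K$. A common position $p$
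is \emph{independent} if neither of $s_p,t_p$ is built from the other.
\end{definition}

With binders named apart, $u$ is built from $v$ exactly when every occurrence of
an exposed variable of $u$ lies within an occurrence of $v$. For example, $a$
and $f(h(x),h(x))$ are built from $h(x)$, while $f(h(x),x)$ is not.

\begin{lemma}\label{lem:inj}
Let $p$ be independent and of type $\beta$, and let $Q,Q'\in\Lambda$ have type
$\beta\to\beta\to\beta$. If $Q(s_p,t_p)=Q'(s_p,t_p)$, then $Q=Q'$.
\end{lemma}
\begin{proof}
Call the two arguments $x,y$ in both terms, and name all binders apart from the
exposed variables of $s_p,t_p$. Suppose $Q\ne Q'$. Let $T,T'$ be their bodies at
a shortest position where the heads differ. These bodies become equal when $x,y$
are replaced by $s_p,t_p$, so one of them is $x$ or $y$. By symmetry assume
$T=x$ and $T'\ne x$. Then $s_p=T'[x:=s_p,\,y:=t_p]$. Comparing sizes shows that
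$x$ does not occur in $T'$. Also, $T'$ has no free variables and no exposed
variables other than $y$, since these would appear in $s_p$. Thus $\lambda y.T'$
is closed and $s_p=(\lambda y.T')(t_p)$, contradicting independence.
\end{proof}

Suppose now that no common position is independent. For each open $p$, choose
$r_p\in\{s_p,t_p\}$ from which the other term is built. The term $r_p$ has an
exposed variable, since otherwise both terms would be closed. Using a distinct
fresh variable $X_p$ for each common position $p$, define a finite nonempty set
$\cM_p$ as follows.
\begin{itemize}
\item If $p$ is not critical, then $\cM_p=\{s_p\}$.
\item If $p$ is a clash, then $\cM_p=\{X_p(r_p)\}$ when $p$ is open, and
$\cM_p=\{X_p\}$ otherwise.
\item In the remaining case, write
$s_p=h(\lambda\bar y_1.s_{p.1},\ldots,\lambda\bar y_k.s_{p.k})$. Then $\cM_p$
consists of all terms $h(\lambda\bar y_1.m_1,\ldots,\lambda\bar y_k.m_k)$ with
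$m_j\in\cM_{p.j}$, together with $X_p(r_p)$ if $p$ is open.
\end{itemize}

\begin{lemma}\label{lem:finite}
If no common position is independent and $s=\lambda\bar x.s_\epsilon$, then
$\{\lambda\bar x.m\mid m\in\cM_\epsilon\}$ is an mcsg over $\Llin$.
\end{lemma}
\begin{proof}
All inductions run from the leaves towards the root. Each member of $\cM_p$ is
linear, has $s_p$ and $t_p$ as instances, and exposes only variables exposed in
$s_p$ or $t_p$.

\emph{Completeness.} Let $u$ be linear, with $u\sigma_1=s_p$ and
$u\sigma_2=t_p$. We show that $u$ has an instance in $\cM_p$. If $p$ is not
critical, use $\sigma_1$. So let $p$ be critical. If the head of $u$ is not a
free variable, then $p$ is not a clash, and we apply the induction hypothesis to
the arguments of $u$. The resulting substitutions can be combined because $u$ is
linear.

It remains to treat $u=Z(\bar v)$. If $p$ is not open, substitute
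$\lambda\bar z.m$ for $Z$, where $m$ is any member of $\cM_p$. If $p$ is open,
then $r_p=u\sigma_i$ for some $i$. Change $\sigma_i$ at $Z$ to
$\lambda\bar z.X_p((Z\sigma_i)(\bar z))$. Since $Z$ does not occur in $\bar v$,
the changed substitution maps $u$ to $X_p(r_p)$.

\emph{Minimality.} Let $m\tau=m'$ with $m,m'\in\cM_p$. We show that $m=m'$. Only
the third clause of the definition needs attention. If $m$ has head $h$, so does
$m'$, and the induction hypothesis applies to the arguments. Otherwise
$m=X_p(r_p)$ and $m'=K(r_p)$, where $K=X_p\tau$. The term $K$ is not the
identity, because $m'$ has two different instances. Suppose its head is a
constant. For some $\sigma$ we have $(K\sigma)(r_p)=r_p$. Comparing sizes shows
that $K\sigma$ does not use its argument, so $r_p$ has no exposed variables, a
contradiction. Hence the head of $m'$ is a free variable, and $m'=m$.
\end{proof}

\begin{theorem}\label{thm:lin}
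Over $\Llin$, a problem is
\begin{enumerate}
\item nullary if some common position is independent,
\item unitary if no common position is independent and every open position is a
clash,
\item finitary in all other cases.
\end{enumerate}
For inputs in normal form, the type can be decided in polynomial time. In
particular, linear AU over the simply-typed $\lambda$-calculus is nullary.
\end{theorem}
\begin{proof}
Let $p$ be independent. Extend $\{p\}$ to a cut $P$, and take the linear
generalization $g_0=s[Z_q(s_q,t_q)]_{q\in P}$ with distinct variables $Z_q$. Let
$g=g_0\theta$ be a linear generalization with witnesses $\sigma_1,\sigma_2$. Then
$g_p=Q(s_p,t_p)$ for $Q=Z_p\theta$. By (F2), $Q$ is linear and its free
variables occur nowhere else in $g$. Lemma~\ref{lem:inj} gives
$Q\sigma_i=\pi_i$, so $Q$ is a switch.

By Lemma~\ref{lem:switch} there is a switch $Q'>Q$, whose variables we rename
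apart from those of $g$. Obtain $g'$ from $g$ by replacing $g_p$ with
$Q'(s_p,t_p)$. Then $g'$ is a linear generalization and $g\le g'$. If
$g'\tau=g$, then $(Q'\tau)(s_p,t_p)=Q(s_p,t_p)$, and Lemma~\ref{lem:inj} gives
$Q'\tau=Q$, a contradiction. So $g<g'$, and Observation~\ref{obs:null}
proves~(1). This case occurs for $\pi_1\triangleq\pi_2$.

If no common position is independent, Lemma~\ref{lem:finite} gives a finite
mcsg. By construction it has more than one member exactly when some open
position is not a clash. This proves (2) and~(3). Independence can be tested in
polynomial time by the criterion on occurrences stated after its definition.
\end{proof}

\begin{example}
The problem $\lambda x,y.f(x)\triangleq\lambda x,y.f(y)$ is nullary over
$\Llin$, since position $1$ is independent. Lemma~\ref{lem:gadget} gives a
first strict step between its linear generalizations:
\[
\lambda x,y.f(Z(x,y))<
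\lambda x,y.f\bigl(W(\lambda w.V(w(w(x,c),c),\,w(c,w(c,y))))\bigr).
\]
The problem $\lambda x.x\triangleq\lambda x.a$ is unitary over $\Llin$, with
solution $\lambda x.X(x)$. The problem $\lambda x.h(x)\triangleq\lambda x.h(a)$
is finitary, with mcsg $\{\lambda x.X(h(x)),\ \lambda x.h(X(x))\}$.
\end{example}

By Theorems~\ref{thm:main} and~\ref{thm:lin}, neither the restriction to
second-order variables nor linearity prevents nullarity. Together they do. The
proof discards unused arguments, in the spirit of the relevance restriction
of~\cite{HaskerReddy}.

\begin{proposition}\label{prop:second}
Let $\cL$ consist of the linear terms whose free variables take only arguments
of base type. Every problem has a finite mcsg over $\cL$.
\end{proposition}
\begin{proof}
Given a member of $\cG_\cL(s,t)$, let $g$ be an instance of it in $\cG_\cL(s,t)$
of least size, with witnesses $\sigma_1,\sigma_2$. Put $N=|s|+|t|$. We show that
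$|g|\le3N$.

Define partial maps $\varphi_i$ from positions of $g$ to positions of
$g\sigma_i$. Let $\varphi_i(\epsilon)=\epsilon$, and suppose $\varphi_i(p)$ is
defined. If $p$ is rigid, put $\varphi_i(p.j)=\varphi_i(p).j$. If $p$ has free
head $Z$ and $Z\sigma_i$ uses its $j$th argument, choose a position $q$ of that
argument in $Z\sigma_i$ and put $\varphi_i(p.j)=\varphi_i(p).q$. All other
values are undefined. By (F2), the body of $g\sigma_i$ at $\varphi_i(p)$ is
$g_p\sigma_i$, and parallel positions have parallel images. Positions outside
the domain of $\varphi_i$ are erased by $\sigma_i$.

Every position is in the domain of $\varphi_1$ or $\varphi_2$. A shortest
counterexample would be $p.j$, where $p$ has a free head $Z$. For each $i$,
either $Z\sigma_i$ ignores its $j$th argument or $\sigma_i$ erases the only
occurrence of $Z$. A substitution deleting that argument would then give a
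smaller generalization in $\cL$. Consequently, $g$ has at most $N$ leaves, and
so fewer than $N$ positions with two or more children.

Call a position $p$ with exactly one child \emph{$i$-productive} if
$\varphi_i(p)$ is defined and either $p$ is rigid or its head $Z$ satisfies
$Z\sigma_i\ne\lambda z.z$. Then $\varphi_i(p)$ is a proper prefix of all images
of positions strictly below $p$. Hence $\varphi_i$ is injective on
$i$-productive positions. If a position with one child were productive for
neither $i$, its head would be a free variable that could be replaced by
$\lambda z.z$, again giving a smaller generalization. So at most $N$ positions
have one child, and $|g|\le3N$.

Finally, the maps $\varphi_i$ show that every constant of $g$, and the type of
every position of $g$, occurs in $s$ or $t$. Up to renaming there are thus
finitely many such $g$, and they form a complete set.
\end{proof}

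\section{Conclusion}

With unrestricted generalizations, each problem between two closed simply-typed
terms has either a least general generalization or no minimal complete set, and
a syntactic test separates the cases. Linearity changes which problems are
nullary and introduces finitary ones, but the variant as a whole stays nullary.
Two questions remain. Our superpattern classification covers only algebraic
problems, and we do not know how it extends to inputs with several base types or
higher-order symbols. Also, the variable $W$ in $\Gamma_n$ has order four
(counting base types as order one), while Proposition~\ref{prop:second} covers
order two. We have not determined the type of linear AU with variables of order
at most three.

\begin{thebibliography}{99}

\bibitem{BKLV}
A.~Baumgartner, T.~Kutsia, J.~Levy, and M.~Villaret.
Higher-order pattern anti-unification in linear time.
\emph{Journal of Automated Reasoning} 58(2), 2017.

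\bibitem{CB}
D.~M. Cerna and M.~Buran.
One or nothing: Anti-unification over the simply-typed lambda calculus.
arXiv:2207.08918, 2022.

\bibitem{Generic}
D.~M. Cerna and T.~Kutsia.
A generic framework for higher-order generalizations.
In \emph{FSCD 2019}, LIPIcs 131, 10:1--10:19.

\bibitem{Unital}
D.~M. Cerna and T.~Kutsia.
Unital anti-unification: Type and algorithms.
In \emph{FSCD 2020}, LIPIcs, article 26.

\bibitem{Survey}
D.~M. Cerna and T.~Kutsia.
Anti-unification and generalization: A survey.
In \emph{IJCAI 2023}. arXiv:2302.00277.

\bibitem{HaskerReddy}
R.~W. Hasker and U.~S. Reddy.
Generalization at higher types.
In \emph{Workshop on the $\lambda$Prolog Programming Language}, 1992.

\bibitem{HuetLang}
G.~Huet and B.~Lang.
Proving and applying program transformations expressed with second-order
patterns. \emph{Acta Informatica} 11:31--55, 1978.

\bibitem{Pfenning}
F.~Pfenning.
Unification and anti-unification in the calculus of constructions.
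In \emph{LICS 1991}.

\bibitem{Pientka}
B.~Pientka.
Higher-order term indexing using substitution trees.
\emph{ACM Transactions on Computational Logic} 11(1), 2009.

\bibitem{Plotkin}
G.~D. Plotkin.
A note on inductive generalization.
\emph{Machine Intelligence} 5:153--163, 1970.

\bibitem{Reynolds}
J.~C. Reynolds.
Transformational systems and the algebraic structure of atomic formulas.
\emph{Machine Intelligence} 5:135--151, 1970.

\end{thebibliography}
\end{document}
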